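# Robustness of Langevin Dynamics for Adaptive Inverse Reinforcement Learning: Sharp Rates and a Sard–Whitney Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Passive Langevin algorithms for inverse reinforcement learning (IRL) reconstruct a reward $R$ in dimension $N$ as $\beta^{-1}\log p$, where $p$ is their stationary density. Their drift carries an error of some size $\delta$, which is generally not a gradient, and the inverse temperature $\beta$ is unknown to the observer. This paper determines how much the error distorts the reconstruction. For analytic rewards, and uniformly over subanalytic families, the sup-norm distortion is $O(\delta)$ at every temperature, regardless of barriers or degenerate critical points. For $C^k$ rewards on the torus, the worst-case distortion has exact order $\min\{\delta\beta^{(N-1)/k},\delta^{(k-N)/(k-1)}\}$ if $k>N$, and $\min\{\delta\beta^{(N-1)/k},1\}$ if $k<N$. Every $C^k$ reward is recovered uniformly in temperature as $\delta\to0$ if and only if $k\ge N$, the threshold of the Morse–Sard theorem. The main tool is an isoperimetric bound for subanalytic Gibbs measures that does not depend on temperature.

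## I. Introduction

In adaptive IRL, an observer watches agents run stochastic gradient algorithms and estimates the reward they are maximizing. Krishnamurthy and Yin [1] feed the observed gradients into a Langevin algorithm and read the reward from the logarithm of its stationary density. They interpret this as numerical integration of a gradient field. Integration along line segments turns an error $\delta$ in the integrand into an error $O(\delta)$ in the integral. This suggests the question studied here: *Is Langevin dynamics a stable integrator at every temperature, when its drift is only approximately a gradient?*

### A. The IRL Algorithm and Its Estimate

The agents are initialized from a density $\pi$ and produce noisy gradients $\nabla r_j(\theta_j)$ of the reward $R$. With a kernel $K_\Delta$ of bandwidth $\Delta$ and standard Gaussian vectors $w_j$, the observer of [1] runs
$$\alpha_{j+1}=\alpha_j+\mu\Big[K_\Delta(\theta_j-\alpha_j)\tfrac\beta2\nabla r_j(\theta_j)+\nabla\pi(\alpha_j)\Big]\pi(\alpha_j)+\sqrt\mu\,\pi(\alpha_j)w_j .\tag{1}$$
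At a fixed bandwidth, the averaged dynamics are [1, Sec. II-A]
$$d\alpha=\Big[\tfrac\beta2\pi^2b+\pi\nabla\pi\Big]dt+\pi\,dW,\qquad b=\frac{K_\Delta*(\pi\nabla R)}{\pi}.\tag{2}$$
If $p$ is the stationary density of (2), the reward that the observer learns is
$$\boxed{\hat R=\beta^{-1}\log p .}\tag{3}$$
Rewards are identified only up to additive constants, so we measure the error by $\operatorname{osc}(\hat R-R)$, where $\operatorname{osc}=\sup-\inf$.

If $b=\nabla R$, the error is zero. However, $b$ is generally not a gradient, and then $p$ has no closed form. Moreover, $\beta=\varepsilon/\mu$, where $\varepsilon$ is the agents' unknown step size. A rule for choosing $\Delta$ should therefore work for all $\beta$.

**Informal Statement of Result.** *Suppose $|b-\nabla R|\le\delta$. If $R$ is analytic, the error is $O(\delta)$ uniformly in $\beta$. If $R$ has $k>N$ derivatives, the worst error over all $\beta$ has order $\delta^{(k-N)/(k-1)}$. With fewer than $N$ derivatives, it need not tend to zero with $\delta$.*

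### B. Context and Discussion

(i) *Guarantees based on mixing.* Finite-sample bounds for passive Langevin dynamics are proved in [2], following [4], and [3] replaces the kernel by a Malliavin estimator. The usual way to compare stationary laws combines a Fisher information bound (see [5] and [6, Lemma 9]) with a log-Sobolev inequality. For multimodal rewards, the log-Sobolev constant is exponential in $\beta$. Pointwise estimates at a fixed temperature appear in [7], and Freidlin–Wentzell theory [8] describes the limit $\beta\to\infty$ for a fixed drift. Theorem 1 below gives $|\log(p/p_\beta)|\le C\beta\delta$ everywhere, where $p_\beta\propto e^{\beta R}$. Thus a gradient accuracy of order $1/\beta$ suffices, however slowly the diffusion mixes.

(ii) *Barrier-free perturbation bounds.* Such bounds are known for finite Markov chains, where O'Cinneide's constant grows with the number of states [9], [10]. Related response bounds cover one-dimensional diffusions and flat landscapes [11]. We know of no published counterpart for general multidimensional rewards, or of a smoothness threshold for one.

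(iii) *Biased stochastic gradient search.* The closest result is by Tadić and Doucet [12]. Using Yomdin's quantitative Sard theorem [13], they bound the asymptotic oscillation of the objective along a biased gradient trajectory by $C\delta^{(k-N)/(k-1)}$. For analytic objectives, they show that its values end up within $C\delta$ of the critical values. These are upper bounds for one trajectory near the critical set. We control the whole stationary density, including the relative weights of different modes, at every temperature, and we prove matching lower bounds.

(iv) *Borrowed tools.* Bounding solutions of elliptic equations through level sets and isoperimetry goes back to Maz'ya [16]. Proposition 4 is a positive-temperature analogue of Kurdyka's length bound for gradient curves [17]. Its proof uses the preparation theorem [18], [19], charts in the spirit of [20], and an inequality of Lovász and Vempala [21]. The lower bounds adapt Whitney's function that is nonconstant on a connected critical set [14]. Morse [15] showed that no such function is $C^N$.

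### C. Organization

Sec. II explains the argument and lists the algorithms covered. Sec. III states the main results on the torus and reduces the upper bounds to Proposition 4, which is proved in Sec. IV. Sec. V proves the lower bounds. Sec. VI treats $\mathbb R^N$.

## II. Informal Proof and Related IRL Algorithms

### A. Informal Proof

*Step I.* Let $u=\beta(\hat R-R)$. No net probability current crosses a level set of $u$, and on that set $p$ is proportional to $e^{\beta R}$. This forces the Gibbs average of $|\nabla u|$ on each level set to be $O(\beta\delta)$. Hence $\operatorname{osc}u\lesssim\beta\delta\Lambda$, where $\Lambda$ is the largest total mean displacement of a surface sweeping through the Gibbs measure.

*Step II.* The quantity $\Lambda$ is unchanged when the measure is multiplied by a constant, and it is subadditive over pieces of the domain. So the relative masses of the pieces, and the barriers between them, drop out. A subanalytic reward has boundedly many pieces with bounded $\Lambda$.

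*Step III.* Approximate a $C^k$ reward by polynomials on $q^N$ cubes. Each cube contributes $O(1/q)$ to $\Lambda$, and the gradient error grows by $q^{1-k}$. It remains to minimize $(\delta+q^{1-k})q^{N-1}$.

### B. Related IRL Algorithms

The stationary equation of (2) is
$$\operatorname{div}\big(a(\nabla p-\beta pb)\big)=0,\tag{4}$$
with $a=\pi^2I$. Three variants in [1, Sec. II-B] lead to the same equation:

- The variant with unit diffusion has $a=I$.
- The multi-kernel variant has $a=I$ and $b=K_\Delta*(\pi\nabla R)/(K_\Delta*\pi)$.
- The non-reversible variant has $a=I+\Sigma$, since $\operatorname{div}(\Sigma\nabla p)=0$ for a constant skew-symmetric matrix $\Sigma$.

On the torus, each has $|b-\nabla R|=O(\Delta^2)$ if $R\in C^3$, $0<\pi\in C^2$, and the kernel is symmetric with a finite second moment. Biased gradient estimates and a misspecified $\pi$ add to this error.

## III. Robustness Analysis of the IRL Estimate

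*Notation.* The letters $c,C$ denote positive constants independent of $\beta,\delta,b$, and $\asymp$ means equality up to such factors. For a weight $w$ on an open set $\Omega$, write $w(E)=\int_Ew$ and $\operatorname{Per}_w(E)=\int_\Omega w\,d|D1_E|$. We use the coarea and slicing formulas for perimeters [24]. "Subanalytic" means globally subanalytic, that is, definable from the field operations and analytic functions restricted to compact cubes.

### A. Assumptions

**(A1)** The domain is $\Theta=\mathbb R^N/\mathbb Z^N$ with $N\ge2$. The measurable matrix field $a$ satisfies $(a+a')/2\ge I$ and $\|a\|\le\kappa$.

**(A2)** The reward $R$ is Lipschitz, $b$ is measurable, and $|b-\nabla R|\le\delta$ almost everywhere.

*Remarks.* Multiplying $a$ by a constant does not change (4), so (A1) is just uniform ellipticity. Equation (4) has a positive continuous weak solution $p\in H^1$, unique up to a factor [5], [22].

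### B. Main Results and Proof

**Theorem 1.** *Assume (A1)–(A2). Let $R$ belong to a family $(R_z)$ such that $(z,x)\mapsto R_z(x)$, $x\in[0,1]^N$, is subanalytic. Then for all $\beta>0$,*
$$\operatorname{osc}(\hat R-R)\le C\kappa\delta,$$
*where $C$ depends only on the family.*

Examples are any single real-analytic reward, and all trigonometric polynomials of a given degree with arbitrary coefficients. The constrained MDP example of [1] is analytic and periodic in its spherical coordinates, so it is covered.

For a fixed $a$ and an integer $k\ge1$, define
$$\mathcal E_k(\beta,\delta)=\sup\big\{\operatorname{osc}(\hat R-R):\ \|R\|_{C^k}\le1,\ |b-\nabla R|\le\delta\big\}.$$

**Theorem 2.** *Assume (A1), $\beta\ge1$ and $0<\delta\le1$. With constants depending only on $N,k,\kappa$,*
$$\mathcal E_k(\beta,\delta)\asymp\begin{cases}\min\{\delta\beta^{(N-1)/k},\ \delta^{(k-N)/(k-1)}\},&k>N,\\ \min\{\delta\beta^{(N-1)/k},\ 1\},&k<N.\end{cases}$$
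*For $k=N$, the second expression is an upper bound. It is a lower bound once its entry $1$ is replaced by $(\log(2/\delta))^{-2N-1}$.*

Call $R$ *robust* if the supremum of $\operatorname{osc}(\hat R-R)$, over all $\beta>0$ and all $b$ satisfying (A2), tends to zero with $\delta$.

**Theorem 3.** *Under (A1), every $C^N$ reward is robust, and some $C^{N-1}$ reward is not.*

**Proof of Theorems 1 and 3 and of the upper bounds in Theorem 2.** There are four steps.

*Step 1. A level-set inequality.* For any Lipschitz reference function $S$, put
$$w=e^{\beta S},\qquad u=\log p-\beta S,\qquad \xi=b-\nabla S .$$
Then (4) says that $\int p\,a(\nabla u-\beta\xi)\cdot\nabla\psi=0$ for all $\psi\in H^1$. Fix $s<s'$ and let $Z=\{s<u<s'\}$. Take $\psi=H(u)$ with $H(t)=\int_t^\infty e^{-r}1_{(s,s')}(r)\,dr$. Since $p\nabla\psi=-w1_Z\nabla u$, (A1) and the Cauchy–Schwarz inequality give
$$\int_Z|\nabla u|^2w\le\kappa^2\beta^2\int_Z|\xi|^2w .\tag{5}$$

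*Step 2. The sweep constant.* Let $w$ be positive, continuous and integrable on an open set $\Omega$. For $u\in W^{1,1}_{\rm loc}$ with $\int|\nabla u|w<\infty$, let $F(s)=w(\{u<s\})$ and $P(s)=\operatorname{Per}_w(\{u<s\})$. Define
$$\Lambda(\Omega,w)=\sup_u\int_{\mathbb R}\frac{F'(s)}{P(s)}\,ds,\tag{6}$$
where $F'$ is the almost-everywhere derivative and $0/0=0$.

Return to the setting of Step 1, with $\Omega=(0,1)^N$. By the coarea formula, Cauchy–Schwarz and (5),
$$\int_s^{s'}P=\int_Z|\nabla u|w\le\kappa\beta\|\xi\|_\infty\,w(Z).$$
Thus $P\le\kappa\beta\|\xi\|_\infty F'$ almost everywhere. The cube is connected, so $P>0$ on $(\min u,\max u)$. Dividing by $P$ and integrating gives
$$\operatorname{osc}(\hat R-S)\le\kappa\,\|b-\nabla S\|_\infty\,\Lambda\big((0,1)^N,e^{\beta S}\big).\tag{7}$$

We use three properties of $\Lambda$.

- **(P1)** If $c_1w\le\tilde w\le c_2w$, then $\Lambda(\Omega,\tilde w)\le(c_2/c_1)\Lambda(\Omega,w)$.
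- **(P2)** If $\Omega$ is, up to a null set, a finite disjoint union of open sets $\Omega_i$, then $\Lambda(\Omega,w)\le\sum_i\Lambda(\Omega_i,w)$.
- **(P3)** If $\psi:\tilde\Omega\to\Omega$ is a $C^1$ diffeomorphism with $\|D\psi\|\le L$, then $\Lambda(\Omega,w)\le L\,\Lambda(\tilde\Omega,(w\circ\psi)|\det D\psi|)$.

The first is immediate. The second follows from $F'=\sum F_i'$ and $P\ge P_i$. For the third, $u\circ\psi$ has the same $F$, and its perimeter function is at most $LP$ by the coarea formula.

The main estimate is the following.

**Proposition 4.** *For a subanalytic family $(R_z)$ of bounded continuous functions on $(0,1)^N$,*
$$\sup_{z,\ \beta>0}\Lambda\big((0,1)^N,e^{\beta R_z}\big)<\infty .$$

It is proved in Sec. IV. Together with (7) for $S=R$, it gives Theorem 1.

*Step 3. Rewards of finite smoothness.* Polynomials of bounded degree form a subanalytic family. By scaling, every cube $Q$ of side $1/q$ and every polynomial $T$ satisfy
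$$\Lambda(Q,e^T)\le C(N,\deg T)/q .\tag{8}$$
Let $\|R\|_{C^k}\le1$. We apply (7) with three choices of $S$.

First, $S=0$ gives $\mathcal E_k\le C$.

Second, take $S=R$ and cut the cube into $q^N$ cubes, with $q=\lceil\beta^{1/k}\rceil$. On each one, $\beta R$ is within $C$ of a polynomial of degree at most $k$. By (P1), (P2) and (8), $\Lambda\le Cq^{N-1}$. Hence $\mathcal E_k\le C\delta\beta^{(N-1)/k}$.

Third, take $S=\sum_xh_xT_x$, summed over $x\in q^{-1}\mathbb Z^N$. Here the $h_x$ are the multilinear hat functions, and $T_x$ is the degree-$k$ Taylor polynomial of $R$ at $x$. The function $S$ is periodic and Lipschitz, and is a polynomial of degree at most $k+N$ on each grid cube. Since $R-S=\sum h_x(R-T_x)$,
$$\|R-S\|_\infty+q^{-1}\|\nabla R-\nabla S\|_\infty\le\omega_qq^{-k},$$
where $\omega_q\le C$, and $\omega_q\to0$ for each fixed $R$. Therefore, for all $\beta$ and $q$,
$$\operatorname{osc}(\hat R-R)\le C\big(\delta q^{N-1}+\omega_qq^{N-k}\big).\tag{9}$$
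For $k>N$, the choice $q=\lceil\delta^{-1/(k-1)}\rceil$ completes the upper bounds.

*Step 4. The threshold.* For a fixed $R\in C^N$, let $\delta\to0$ and then $q\to\infty$ in (9). This shows that $R$ is robust.

Whitney [14] constructed a $C^{N-1}$ function $R$ that is nonconstant on a compact connected set $\Gamma$ of critical points. After scaling and a cutoff, it is defined on $\Theta$. Take
$$b=\nabla R\,1_{\{|\nabla R|\ge\delta\}},$$
which models an observer who cannot resolve very small gradients. The set $\Gamma$ lies in one component of the open set $\{|\nabla R|<\delta\}$, where $\operatorname{div}(a\nabla p)=0$. Harnack's inequality bounds $\operatorname{osc}_\Gamma\log p$ independently of $\beta$. So for every $\delta>0$,
$$\liminf_{\beta\to\infty}\operatorname{osc}(\hat R-R)\ge\operatorname{osc}_\Gamma R>0.\qquad\blacksquare$$

### C. Comments

- The convergence theorem of [1] assumes three derivatives of $R$ and holds at fixed $\beta$. By Theorem 3, three derivatives guarantee robustness exactly when $N\le3$.
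- Both $p$ and $p_\beta$ integrate to one, so $|\log(p/p_\beta)|\le\beta\operatorname{osc}(\hat R-R)$. The upper bounds are thus also pointwise sampling guarantees.

## IV. Proof of Proposition 4

There are four steps. Throughout, constants are independent of $z$ and $\beta$.

*Step 1. Charts in which volume is log-concave.* We use the following preparation theorem ([18]; see [19, Theorem 2.4]). Given finitely many subanalytic functions of $(x',x_n)$ on a subanalytic set, the set has a finite partition into graphs and bands between graphs, over subanalytic bases. On each band there is a function $\vartheta(x')$ whose graph misses the band and such that, with $t=|x_n-\vartheta(x')|$, each given function has the form
$$c_0(x')t^{r_0}\,\Upsilon\big(c_1(x')t^{r_1},\dots,c_j(x')t^{r_j}\big).\tag{10}$$
The $r_i$ are rational and the arguments of $\Upsilon$ are bounded. The function $\Upsilon$ is analytic and nonzero on the closure of their range. The $c_i$, $\vartheta$ and the walls of the band are analytic and subanalytic.

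**Lemma 5.** *Let $X\subset\mathbb R^l\times\mathbb R^n$ be subanalytic with bounded fibers $X_z$. Let a bounded subanalytic map $f$ and finitely many positive subanalytic weights $g$ be given on $X$. There is $L$ such that each $X_z$ is, up to a null set, the disjoint union of at most $L$ images of $C^1$ diffeomorphisms $\varphi$ defined on $(0,\infty)^n$, with these properties:*

*(a) $f\circ\varphi$ is $C^1$, and $|\partial_i(f\circ\varphi)(\zeta)|\le Le^{-\zeta_i/L}$.*

*(b) Each $(g\circ\varphi)|\det D\varphi|$ is within a factor $L$ of some $e^{-\Phi}$, with $\Phi$ convex and $L$-Lipschitz.*

*(c) $\varphi_1$ depends only on $\zeta_1$, and $\rho=|\varphi_1'|$ satisfies*
$$\log\rho\text{ is concave and }L\text{-Lipschitz},\qquad\int_{\{\rho\le\lambda\}}\rho\le L\lambda\quad\text{for all }\lambda>0.\tag{11}$$

**Proof.** We induct on $n$, the case $n=0$ being trivial. Prepare the weights and the components of $f$ in the last variable, counting $z$ among the base variables, and discard the graphs. After splitting the base, each band is $A<t<B$ with $B<\infty$, the sign of $x_n-\vartheta$ is constant, and either $A\equiv0$ or $A>0$.

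Fix $m\ge1+\max|r_i|$, the maximum being over all exponents that occur. Put
$$\omega=\sqrt{A/B},\qquad h=\big(\omega^m+(1-\omega^m)e^{-m\zeta_n}\big)^{1/m}.$$
The two charts $t=Bh$ and $t=A/h$ cover the parts of the band above and below $\sqrt{AB}$. The second is omitted if $A=0$. Direct calculation gives $\max(\omega,e^{-\zeta_n})\le h\le2\max(\omega,e^{-\zeta_n})$ and
$$0\le-\frac{\partial\log h}{\partial\zeta_n}\le\Big(\frac{e^{-\zeta_n}}h\Big)^m,\qquad0\le\frac{\partial\log h}{\partial\log\omega}\le\Big(\frac\omega h\Big)^m.\tag{12}$$
We parametrize the base by the induction hypothesis, applied to the bounded functions and weights specified next.

For (a), (10) expresses $f$ as a function, with bounded derivative, of bounded monomials $c(x')t^r$. If $r>0$, the monomial equals $(cB^r)(t/B)^r$. If $r<0$, it equals $(cA^r)(A/t)^{|r|}$, or vanishes when $A=0$. In both cases the first factor is a bounded base function. In either chart, $t/B$ and $A/t$ are $h$ and $\omega^2/h$ in some order. So the second factor is $H=h^s$ or $H=(\omega^2/h)^s$, with $s=|r|\le m$. Since $\omega^2/h\le\omega\le h$, (12) gives
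$$|\partial H/\partial\zeta_n|\le se^{-s\zeta_n},\qquad|\partial H/\partial(\omega^s)|\le2 .$$
Include the first factors, the functions $\omega^s$, and the monomials with $r=0$ among the bounded base functions. Then (a) follows from the chain rule.

For (b), we have $g\asymp c(x')t^r$ and $|\partial t/\partial\zeta_n|=t(1-\omega^m)e^{-m\zeta_n}h^{-m}$. Put $m'=m\mp(r+1)\ge0$, the sign depending on the chart. For a positive subanalytic base function $\tilde c$,
$$g\,\Big|\frac{\partial t}{\partial\zeta_n}\Big|\asymp\tilde c\,h^{-m'}e^{-m\zeta_n}\asymp\min\big\{\tilde c\,\omega^{-m'}e^{-m\zeta_n},\ \tilde c\,e^{(m'-m)\zeta_n}\big\}.\tag{13}$$
The first entry is omitted if $\omega=0$. Include $\tilde c$ and $\tilde c\,\omega^{-m'}$ among the base weights. The chart is triangular, and a maximum of convex Lipschitz functions is convex and Lipschitz. This gives (b).

For (c), the first coordinate is constructed when $n=1$, where $\omega$ is constant. Then $\rho$ is a constant multiple of $h^{-(m\mp1)}e^{-m\zeta_1}$, and $\log h$ is convex and 1-Lipschitz. By (13) with $r=0$, $\rho$ is comparable to the minimum of at most two exponentials, whose rates have modulus at least one. Integrating each over the set where it is at most $C\lambda$ proves (11). $\blacksquare$

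*Step 2. Reduction to a model measure.* Apply cell decomposition [23] with $z$ as a parameter. Up to a null set, the cube is a disjoint union of boundedly many open cells of two kinds:

1. Cells on which $R_z$ is constant.
2. Cells on which $R_z$ is $C^1$ and, for some $i$, $\partial_iR_z\ne0$ and every line in direction $i$ meets the cell in an interval.

On a cell of the second kind, $x\mapsto(R_z(x),(x_j)_{j\ne i})$ is a diffeomorphism. Apply Lemma 5 to its image, with $f$ the inverse map and $g=|\det Df|$. On a cell of the first kind, take $f$ to be the identity and $g=1$.

Rescale $\zeta$ by $L$ and put $y_i=e^{-\zeta_i}$. By (a), the map $y\mapsto x$ has bounded derivative. By (P1)–(P3), it suffices to bound $\Lambda$ for the image in $y$-space of
$$e^{V(\zeta_1)-\Phi(\zeta)}\,d\zeta,\qquad\zeta\in(0,\infty)^N.\tag{14}$$
After enlarging $L\ge1$, the function $\Phi$ is convex and $L$-Lipschitz. Also, $e^{-\Phi}$ is integrable because the cell has finite volume. Either $V$ is constant, or $V=\beta\varphi_1$ is bounded and monotone and $\rho=|V'|$ satisfies (11). Here we use that (11) is unchanged when $\rho$ is multiplied by a constant. Below, perimeters are always taken in the $y$ variables.

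We need one more property of $\Lambda$.

**(P4)** Suppose $\operatorname{Per}_w(E)\ge c\min\{w(E),w(E^c)\}$ for all $E$. For each $\lambda\ge2$, suppose a Borel set $\mathcal V_\lambda$ contains $\log w(E)$ whenever $w(E)>0$ and $\operatorname{Per}_w(E)\le\lambda w(E)$. Then $\Lambda\le C\sum_{j\ge1}2^{-j}|\mathcal V_{2^j}|$.

To prove this, let $0<v=w(E)\le w(\Omega)/2$, and consider the least $j\ge1$ with $\operatorname{Per}_w(E)\le2^jv$. It gives
$$\frac1{\operatorname{Per}_w(E)}\le G(v):=\frac Cv\sum_{j\ge1}2^{-j}1\{\log v\in\mathcal V_{2^j}\}.$$
Apply this in (6) to $\{u<s\}$ or its complement, and use $\int G(F)|F'|\,ds\le\int G$ for monotone $F$.

*Step 3. The case of constant $V$.*

**Lemma 6.** *Let $\sigma$ be the image in $y$-space of a finite measure $e^{-\Phi}d\zeta$ on $\prod_{i\le n}(0,T_i)$, where $T_i\le\infty$ and $\Phi$ is convex and $L$-Lipschitz. For $I\subset\{1,\dots,n\}$, let $M_I$ be the mass of $\{\zeta_i<1\text{ for all }i\notin I\}$. With $C=C(n,L)$:*

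*(a) Every box $Q$ in the $y$-domain with sides at most $r$ satisfies*
$$\min\{\sigma(E\cap Q),\sigma(Q\setminus E)\}\le Cr\operatorname{Per}_\sigma(E;Q).$$

*(b) If $\sigma(E)>0$, $\lambda\ge2$ and $\operatorname{Per}_\sigma(E)\le\lambda\sigma(E)$, then $|\log(\sigma(E)/M_I)|\le C\log\lambda$ for some $I$.*

*Consequently $\Lambda\le C$, by (P4).*

**Proof.** (a) We use [21, Theorem 2.5]: a log-concave probability measure $\nu$ on a convex body, partitioned into $E_1,E_2,E_3$, satisfies
$$\nu(E_3)\ge d(E_1,E_2)\,\nu(E_1)\nu(E_2).$$
Here $d$ is the cross-ratio distance. For points $o,\zeta,\zeta',o'$ in this order on a chord with endpoints $o,o'$, it is $d(\zeta,\zeta')=|\zeta-\zeta'||o-o'|/(|o-\zeta||\zeta'-o'|)$.

By exhaustion, we may assume that $Q$ corresponds to a bounded $\zeta$-box, with lower endpoints $A_i$. If $\zeta_i'<\zeta_i$, convexity of the exponential gives
$$e^{-\zeta_i'}-e^{-\zeta_i}\le\big(e^{-A_i}-e^{-\zeta_i'}\big)\frac{\zeta_i-\zeta_i'}{\zeta_i'-A_i}\le r\,d(\zeta,\zeta').$$
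So $d\ge|y-y'|_\infty/r$. Shrinking $E_3$ gives (a) for Minkowski content. The perimeter form follows by the usual coarea and approximation argument.

(b) Let $v=\sigma(E)$. Cut each side of the $y$-domain into $q=\lceil2C\lambda\rceil$ equal parts. By (a), $E$ differs by mass at most $v/2$ from the union of the boxes that it more than half fills. The heaviest of those boxes has mass between $v/(2q^n)$ and $3v/2$. It remains to show that every box has mass within a factor $q^C$ of some $M_I$.

Consider a weight $w$ on $(0,T)$ with $L$-Lipschitz logarithm, and put $T'=\min(T,1)$. Each of the $q$ parts has $\zeta$-length at least $T'/(2q)$. All but the last lie in $(0,\log q]$. So their masses are within a factor $q^C$ of $T'w(0)$, and hence of the mass of $(0,T')$. The last part begins in $(0,\log q]$, so its mass is at least $q^{-C}T'w(0)$. Its mass is therefore within a factor $q^C$ of the total.

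Integrating out other variables preserves the Lipschitz bound on the logarithm. We can thus apply this comparison one coordinate at a time. $\blacksquare$

*Step 4. General $V$.* By (11), $J=\{\rho>8L\}$ is an interval. On each of the at most two remaining intervals, $V$ varies by at most $8L^2$. These pieces are handled by (P1) and Lemma 6, after a translation of $\zeta_1$, which (P3) permits. The same applies to $J$ if $V$ varies by at most 1 on it.

Otherwise, use on $J$ the coordinate $\tau=\sup_JV-V(\zeta_1)\in(0,T)$, where $T>1$. Up to a constant factor, (14) becomes
$$w=e^{-\Psi}\,d\tau\,d\zeta_2\cdots d\zeta_N,\qquad\Psi=\tau+\log\rho+\Phi,\qquad\tfrac34\le\partial_\tau\Psi\le\tfrac54 .$$
Let $\ell(\tau)=|dy_1/d\tau|=e^{-\zeta_1}/\rho$. Then
$$\ell\le1,\qquad\int_0^T\ell\,d\tau\le1,\qquad|(\log\ell)'|\le\tfrac14 .$$
Each set $\{\ell\le r\}$ is an interval, because $\log\ell$ is convex in $\zeta_1$. Lemma 6 applies to each slice $\sigma_\tau=e^{-\Psi(\tau,\cdot)}$, and the corresponding masses satisfy $-\frac54\le(\log M_I(\tau))'\le-\frac34$.

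Fix $E$ with mass $v>0$ and finite perimeter $P$. Let $g(\tau)=\sigma_\tau(E_\tau)$ be the mass of its slice. Slicing gives $\int\operatorname{Per}_{\sigma_\tau}(E_\tau)\,d\tau\le P$. The product rule gives, in distributions,
$$g'=-\gamma g+\nu,\qquad\tfrac34\le\gamma(\tau)\le\tfrac54,\qquad\int\ell^{-1}\,d|\nu|\le P,\tag{15}$$
where $\nu$ is the $\tau$-marginal of $e^{-\Psi}\partial_\tau1_E$.

For $r>0$, put $\chi=\min(1,r/\ell)$. Then $(\chi g)'=-\tilde\gamma\chi g+\chi\nu$, with $\frac12\le\tilde\gamma\le\frac32$ and $\int\chi\,d|\nu|\le rP$. Integrating over $(0,T)$ gives $\frac12\int\chi g\le(\chi g)(0+)+rP$. Using the same equation on $(0,1)$ gives $(\chi g)(0+)\le\frac52\int_0^1g+rP$. Therefore
$$\int_{\{\ell\le r\}}g\le5\int_0^1g+4rP.\tag{16}$$

Take $r=1$ in (16), for both $E$ and $E^c$. On the layer $\tau<1$, the function $V$ varies by 1, so Lemma 6(a) applies there. This gives $\min\{w(E),w(E^c)\}\le CP$, the first hypothesis of (P4).

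Now suppose $P\le\lambda v$ with $\lambda\ge2$, and let
$$\mathcal G=(0,1)\cup\{\ell>1/(8\lambda)\}.$$
By (16), $\int_{\mathcal G}g\ge v/12$. By (15), $g\le3\lambda v$ almost everywhere. The slices with $\operatorname{Per}_{\sigma_\tau}(E_\tau)>24\lambda g(\tau)$ carry mass at most $v/24$. Lemma 6(b) therefore gives an index set $I$ and a set $\mathcal G'\subset\mathcal G$ with $\int_{\mathcal G'}g\ge cv$, on which
$$\lambda^{-C}M_I\le g\le\min\{\lambda^CM_I,\ 3\lambda v\}.$$
Let $\tau_0=\inf\mathcal G'$. By continuity, $M_I(\tau_0)\le\lambda^Cv$. Conversely,
$$cv\le\lambda^C\int_{\tau_0}^TM_I\le\tfrac43\lambda^CM_I(\tau_0).$$
Hence $\log v$ lies in the $C\log\lambda$ neighborhood of $\bigcup_I\log M_I(\overline{\mathcal G})$. Take this neighborhood as $\mathcal V_\lambda$. The set $\mathcal G$ consists of at most three intervals, so
$$|\mathcal V_\lambda|\le C\big(\log\lambda+|\{\ell>1/(8\lambda)\}|\big).$$
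By (P4), $\Lambda\le C\sum_jj2^{-j}+C\int\ell\le C$. Summing over the pieces with (P2) proves Proposition 4. $\blacksquare$

## V. Proof of the Lower Bounds in Theorem 2

*Step 1. A function that increases along a nearly critical curve.* The next lemma is a finite version of Whitney's construction.

**Lemma 7.** *For $r=2^{-n}$, $n\ge1$, there are $U\in C^\infty(\Theta)$ and a compact connected set $\Gamma$ containing points $x_\pm$ at distance $1/2$, such that $U(x_+)-U(x_-)=1$ and*
$$|\nabla U|\le Cr^{N-1}(1+d/r)^N,\qquad d=\operatorname{dist}(\cdot,\Gamma).\tag{17}$$
*The norm $\|U\|_{C^l}$ is at most $C_l$ for $l<N$, at most $Cn^{2N+1}$ for $l=N$, and at most $C_lr^{N-l}$ for $l>N$.*

**Proof.** Fix a smooth function $\chi$ equal to 0 on $(-\infty,-\frac12]$ and to 1 on $[\frac12,\infty)$. For an axis-parallel box $B$, let $\chi_B$ be $\chi(x_1)$ in the coordinates that rescale $B$ to $Q=[-1,1]^N$. Call the points of $B$ corresponding to $(-1,0,\dots,0)$ and $(1,0,\dots,0)$ its entry and exit.

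Given a direction $i$ and $0<\epsilon\le1/10$, halve $Q$ in direction $i$ and shrink each half about its center by the factor $1-3\epsilon$. This gives two children $Q_1,Q_2$. Join the entry of $Q$ to that of $Q_1$ by an arc $\gamma_0$. Join the exit of $Q_1$ to the entry of $Q_2$ by $\gamma_1$, and the exit of $Q_2$ to that of $Q$ by $\gamma_2$.

For $i=1$, let $Q_1$ be the left child and use segments. For $i\ge2$, let $Q_1$ be the upper child and use the polygonal arcs in the $(x_1,x_i)$ plane with vertices
$$\begin{aligned}\gamma_0&:\ (-1,0),\ (-1+\epsilon,0),\ (-1+\epsilon,\tfrac12),\ (-1+3\epsilon,\tfrac12),\\ \gamma_1&:\ (1-3\epsilon,\tfrac12),\ (1-2\epsilon,\tfrac12),\ (1-2\epsilon,0),\ (-1+2\epsilon,0),\ (-1+2\epsilon,-\tfrac12),\ (-1+3\epsilon,-\tfrac12),\end{aligned}$$
and $\gamma_2=-\gamma_0$.

On the $\epsilon/4$-neighborhoods of $\partial Q$, $Q_m$ and $\gamma_m$, prescribe the functions $\chi_Q$, $(m-1+\chi_{Q_m})/2$ and $m/2$, respectively. These neighborhoods overlap only near shared endpoints, where the prescriptions equal the same constant. A cutoff now gives a correction $G$, compactly supported inside $Q$, such that $\chi_Q+G$ has the prescribed values near these sets and $\|G\|_{C^l}\le C_l\epsilon^{-l}$.

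Start from a cube $B_0\subset\Theta$ of side $1/2$, with entry $x_-$ and exit $x_+$, and a fixed smooth function equal to $\chi_{B_0}$ near $B_0$. Put $J=Nn$. At stage $j=0,\dots,J-1$, the current function is a constant plus $2^{-j}\chi_B$ on each of $2^j$ boxes $B$. In each box, add a rescaled copy of $2^{-j}G$ and pass to the children, using
$$i=1+(j\bmod N),\qquad\epsilon_j=\tfrac1{10}\min(j+1,J-j)^{-2}.$$
Let $U$ be the final function. Since $\prod(1-3\epsilon_j)\ge c$, the boxes at stage $j$ have sides $\asymp2^{-j/N}$. Stage $j$ therefore adds at most $C_l2^{j(l/N-1)}\epsilon_j^{-l}$ to the $C^l$ norm. Summing gives the three norm bounds.

Let $\Gamma$ consist of all the arcs and the entry-to-exit segments of the final boxes. It is connected. The function $U$ is constant near each arc, and is a constant plus $r^N\chi_B$ on each final box. So $|D^lU|\le C_lr^{N-l}$ on $\Gamma$ for $l\ge1$. Taylor's formula and the $C^{N+1}$ bound give (17). $\blacksquare$

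*Step 2. A ridge along the curve.* For each $j\ge0$ with $2^jr\le\operatorname{diam}\Theta$, choose a smooth function $\psi_j$ with values in $[0,1]$. Let it equal 0 on $\{d\le2^jr\}$ and 1 on $\{d\ge2^{j+1}r\}$, with $|D^l\psi_j|\le C_l(2^jr)^{-l}$. Put $D=c\sum_j(2^jr)^k\psi_j$. The derivatives of different $\psi_j$ are nonzero on disjoint sets. So for small $c$,
$$\|D\|_{C^k}\le\tfrac12,\qquad D=0\text{ on }\{d\le r\},\qquad D\ge c\,(d/4)^k\text{ on }\{d\ge2r\}.$$
Define
$$\eta=c'\min\{\delta r^{1-N},\ 1/\|U\|_{C^k}\},\qquad R=\eta U-D,\qquad b=\nabla R-\eta\nabla U\,1_{\{d\le2r\}}.$$
For small $c'$, we have $\|R\|_{C^k}\le1$, and (17) gives $|b-\nabla R|\le\delta$.

*Step 3. The estimate misses the slope of the ridge.* Apply (5) with $S=-D$ and $Z=\Theta$. Here $\xi=\eta\nabla U1_{\{d>2r\}}$, and $w=1$ on $\{d\le r\}$. By (17) and Cauchy–Schwarz,
$$\int_{\{d\le r\}}|\nabla u|\le C\beta\eta r^{N-1}\vartheta,\qquad\vartheta=\sup_{t\ge2}t^Ne^{-c\beta r^kt^k}.$$

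Take a maximal $r/4$-separated subset of $\Gamma$ containing $x_\pm$. Since $\Gamma$ is connected, this subset contains a chain of distinct points $z_i$ from $x_-$ to $x_+$ with steps at most $r/2$. By Poincaré's inequality, the means of $u$ on $B(z_i,r/2)$ and $B(z_{i+1},r/2)$ differ by at most $Cr^{1-N}\int_{B(z_i,r)}|\nabla u|$. The balls $B(z_i,r)$ have bounded overlap. So the means of $u$ on the two balls $B(x_\pm,r/2)$ differ by at most $C\beta\eta\vartheta$.

The means of $U$ on those two balls differ by at least $1-Cr^N$. Since $\hat R-R=u/\beta-\eta U$, there are constants $r_0,C_0$ such that
$$\mathcal E_k(\beta,\delta)\ge\eta/2\qquad\text{whenever }r\le r_0\text{ and }\beta r^k\ge C_0.\tag{18}$$

*Step 4. Choice of scale.* Let $r$ be the smallest power of 2 that is at least $(C_0/\beta)^{1/k}$ and, if $k\ge N$, also at least $\delta^{1/(k-1)}$.

If $r\le r_0$, then (18) and Lemma 7 give the stated bounds. For $k>N$ we use $\delta r^{1-N}\le r^{k-N}$, and for $k=N$ we use $n\le C\log(2/\delta)$.

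If $r>r_0$, then $\beta\le C$ or $\delta\ge c$, so the claimed bound is $O(\delta)$. Take $R=0$ and $b=\delta\nabla f$, for a fixed nonconstant smooth $f$ with $|\nabla f|\le1$. Then $\hat R=\delta f$ up to a constant, and $\mathcal E_k\ge c\delta$. $\blacksquare$

## VI. Robustness Analysis on $\mathbb R^N$

In [1], the domain is $\mathbb R^N$ and the diffusion coefficient $\pi$ degenerates at infinity. The temperature-uniform rates still hold on compact sets.

**Theorem 8.** *Let $\pi$ be positive, continuous and bounded on $\mathbb R^N$. Suppose $R(x)\to-\infty$ as $|x|\to\infty$ and $\int e^R<\infty$. Let $\beta\ge1$, $0<\delta\le1$ and $\pi|b-\nabla R|\le\delta$. Let $p$ be a positive continuous $H^1_{\rm loc}$ solution of (4) with $a=\pi^2I$. Then on every cube $Q$,*
$$\operatorname{osc}_Q(\hat R-R)\le\begin{cases}C\delta,&R\text{ real-analytic},\\ C\delta^{(k-N)/(k-1)},&R\in C^k,\ k>N,\end{cases}$$
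*where $C$ is independent of $\beta,\delta,b$ and $p$.*

For (2), one can take $\delta=O(\Delta^2)$ whenever $\pi\nabla R$ has bounded second derivatives. Any stationary density then recovers an analytic reward within $O(\Delta^2)$ on $Q$, uniformly over $\beta\ge1$.

**Proof.** Let the cube $Q_1$ contain the unit neighborhood of $Q$. A larger cube $Q_2$ with integer vertices will be chosen below. The constants $C_1,C_2,C_3$ will not depend on it.

In the analytic case take $S=R$. Otherwise take $S=R+\sum_{x\in Q_2}h_x(T_x-R)$, summed over grid points, with $q=\lceil C\delta^{-1/(k-1)}\rceil$ so large that $|S-R|\le\delta$ and $\pi|\nabla(S-R)|\le\delta$. Define $u,w,\xi$ as in Sec. III. By Proposition 4 or (8), $\delta\Lambda(Q_2,w)$ is bounded by the claimed rate.

*Step 1. The level-set inequality.* Test the equation with $\chi^2e^{-u}$, where $\chi$ is a compactly supported cutoff with $0\le\chi\le1$ and $|\nabla\chi|\le1$. The weight $w$ is integrable, and $\pi$ and $\pi\xi$ are bounded. So Young's inequality gives $\int\pi^2|\nabla u|^2w<\infty$.

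Next test with $\chi H(u)$. Because $pH(u)\le w$, the term containing $\nabla\chi$ vanishes as the cutoffs exhaust $\mathbb R^N$. Thus
$$\int_Z\pi^2|\nabla u|^2w\le4\beta^2\delta^2w(Z).\tag{19}$$
In particular, $\|\nabla u\|_{L^2(Q_1)}\le\delta e^{C_1\beta}$.

*Step 2. All but the extreme levels.* Let $\eta=e^{-C_2\beta}$, and put
$$s_-=\sup\{s:|Q_1\cap\{u<s\}|\le\eta\},\qquad s_+=\inf\{s:|Q_1\cap\{u>s\}|\le\eta\}.$$
For $C_2$ large, the Sobolev–Poincaré and Hölder inequalities give
$$\|(u-s_+)_+\|_{L^2(Q_1)}+\|(s_--u)_+\|_{L^2(Q_1)}\le C\eta^{1/N}\|\nabla u\|_{L^2(Q_1)}\le\delta\beta^{-N/2}.\tag{20}$$
Let $F$ and $P$ refer to $Q_2$, and let $F_o(s)=w(\{u<s\}\setminus Q_2)$. By (19), $P\le C\beta\delta(F'+F_o')$. Relative isoperimetry in $Q_1$ gives $P\ge e^{-C_3\beta}$ on $(s_-,s_+)$.

Put $M=C_3+1$. Choose $Q_2$ so that $R\le-M$ outside it and $\int_{Q_2^c}e^R\le e^{-M}$. Then $w(Q_2^c)\le e^{-C_3\beta}$ for all $\beta\ge1$. Dividing by $P$ and integrating gives
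$$s_+-s_-\le C\beta\delta\,\big(\Lambda(Q_2,w)+1\big).$$

*Step 3. The extreme levels.* Suppose $x\in Q$ and $\pm(u(x)-s_\pm)>0$. Rescale $B(x,1/\beta)$ to the unit ball. There $h=e^{u-s_\pm}$ solves $\operatorname{div}(\tilde a\nabla h)=\operatorname{div}(\tilde ah\xi)$, with $\tilde a\asymp1$ and $|\xi|\le C\delta$.

Harnack's inequality and (20) give $h\asymp1$ on the ball of radius $1/2$. The local maximum principle [22, Theorem 8.17] then gives
$$\pm(h(x)-1)\le C\big(\|(\pm(h-1))_+\|_{L^2(B_{1/2})}+\delta\big)\le C\delta .$$
Hence $\operatorname{osc}_Qu\le s_+-s_-+C\delta$. Since $\hat R-R=u/\beta+S-R$, the theorem follows. $\blacksquare$

## VII. Conclusions and Extensions

The sensitivity of the Langevin IRL estimate to gradient errors is governed by the regularity of the reward and can be bounded without reference to mixing. Subanalytic rewards are recovered with error linear in $\delta$ at all temperatures. For $C^k$ rewards with $k\ne N$, Theorem 2 gives the worst-case error up to constants, jointly in $\beta$ and $\delta$. Every reward in $C^k$ is robust exactly when $k\ge N$.

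**Extensions.** The results concern the stationary law of the averaged diffusion. They do not bound the discretization error of (1) or the time needed to reach stationarity. The lower bounds use worst-case errors, and the particular bias of a kernel may be less harmful. Two further questions remain open: the logarithmic gap at $k=N$, and the dependence of the constant in Proposition 4 on dimension and degree.
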